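# Minimax Online Regret for Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

ReLU networks in which every neuron has incoming $\ell_1$ weight at most one can be learned from $T$ independent samples at the rate $\sqrt{(L+\log d)/T}$, where $L$ is the depth and $d$ is the input dimension. For adversarially chosen data, the standard regret bound for the same class loses a polylogarithmic factor in every layer. We prove that such a loss is unavoidable, and that regret exceeds $\sqrt T$ by a polynomial factor already at logarithmic depth. We also give a sublinear regret bound that holds at every depth. For deep networks in high dimension, the two bounds match up to a constant in the exponent. In particular, the minimax regret at unrestricted depth is $T\exp(-\Theta(\sqrt{\log T}))$.

## Introduction

We study how depth affects the online learnability of norm-bounded neural networks. We consider ReLU networks of arbitrary width with $L$ hidden layers, inputs in $[-1,1]^d$, and weight matrices whose rows have $\ell_1$ norm at most one. Up to a rescaling of neurons, these are the networks of unit path norm (Neyshabur, Tomioka, and Srebro 2015).

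With independent data, depth is cheap for this class. Early analyses lost a factor of two per layer, but Golowich, Rakhlin, and Shamir (2018) removed this loss. Their bound gives cumulative excess loss $O(\sqrt{T(L+\log d)})$ over $T$ samples.

With adversarial data, the standard guarantee is the regret bound of Rakhlin, Sridharan, and Tewari (2015),
$$
(C\log^{3/2}T)^{L}\sqrt{T\log(2d)}. \tag{1}
$$
It is vacuous once $L\ge \log T/(3\log\log T)$. This leaves two questions. Can the exponential dependence on depth be removed, as it was for independent data? If not, does the norm constraint give any guarantee in high dimension at large depth? We answer both.

First, the exponential dependence cannot be removed. A factor $(\log T)^{\Omega(L)}$ is necessary at fixed depth (Theorem 1). For every $\varepsilon>0$, depth $O(\log T)$ and dimension $T^{O(1)}$ force regret $\Omega(T^{1-\varepsilon})$ (Theorem 2). The same class has cumulative excess loss $O(\sqrt{T\log T})$ on independent data.

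Second, sublinear regret is possible at every depth, with only logarithmic dependence on the dimension (Theorem 3). Together, the bounds show that the minimax regret is
$$
T^{\,1-\Theta(1/\log M)},\qquad M\doteq\min\{L,\;e^{\sqrt{\log T}}\},
$$
whenever $L\ge\log^2T$ and $M\le\log d\le\sqrt T$ (Theorem 4). The corresponding sequential fat-shattering dimension at margin $\gamma$ is quasi-polynomial in $1/\gamma$ (Theorem 5).

## Related Work

**Independent data.** Golowich, Rakhlin, and Shamir (2018) and Barron and Klusowski (2019) bound the Rademacher complexity of norm-constrained networks with square-root dependence on depth. Sellke (2023) refines this dependence under Frobenius constraints. Nakhleh and Nowak (2026) extend the method to deep variation spaces. These arguments use the classical contraction inequality, which requires the inputs to be fixed before the random signs are drawn. *We show that no bound of the form $\mathrm{poly}(L,\log d)\,T^{1-\varepsilon}$ holds when the inputs are adaptive.*

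**Adversarial data.** Rakhlin, Sridharan, and Tewari (2015) obtain (1) by applying a sequential contraction inequality once per layer. Block, Dagan, and Rakhlin (2021) sharpen that inequality under growth conditions on the fat-shattering dimension. Doron-Arad, Mehalel, and Mossel (2026) study realizable regression with bounded-width networks and Euclidean constraints, and they also peel one layer at a time. *Our upper bound applies contraction only $O(\log(1/\gamma))$ times to reach accuracy $\gamma$, whatever the depth.*

**Techniques.** The pairing step in our lower bound is the construction of Plotkin (1960), read in the successive cancellation order of Arıkan (2009). Our upper bound views the weights as a Markov chain, as in Barron and Klusowski (2019), and the network as a stopping game (Dynkin 1969). A game interpretation of ReLU networks also appears in Gaubert and Vlassopoulos (2025). Goldberg and Chen (2018) approximate optimal stopping values by $O(1/\gamma)$ nested conditional expectations. We need logarithmic nesting and two players. To obtain this, we shrink a complementary slackness tolerance geometrically, an idea familiar from auction algorithms (Bertsekas 1988).

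## Background

Logarithms are natural unless a base is given. The letters $c$ and $C$ denote positive universal constants that may change between lines.

Let $\sigma(z)\doteq\max\{z,0\}$. Let $\mathrm{aconv}$ denote the set of finite linear combinations whose coefficients have $\ell_1$ norm at most one. On $[-1,1]^d$, define
$$
\mathcal F_{0,d}\doteq\mathrm{aconv}\{x\mapsto x_i : i\le d\},\qquad
\mathcal F_{L+1,d}\doteq\mathrm{aconv}\{\sigma\circ f: f\in\mathcal F_{L,d}\}.
$$
This is the class described in the introduction. Its members take values in $[-1,1]$ and vanish at the origin. Since $\sigma\circ\sigma=\sigma$, the classes are nested for $L\ge1$. We write $\mathcal F_{\infty,d}$ for their union. On $[0,1]^d$, each coordinate function agrees with a member of $\mathcal F_{L,d}$ for every $L$.

In round $t\le T$, the adversary reveals $x_t\in[-1,1]^d$, the learner predicts $\hat y_t\in[-1,1]$, and the adversary reveals $y_t\in[-1,1]$. The regret against a class $\mathcal F$ is
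$$
\sum_{t=1}^T|\hat y_t-y_t|-\inf_{f\in\mathcal F}\sum_{t=1}^T|f(x_t)-y_t|.
$$
We denote its minimax expected value by $V_T(\mathcal F)$. The learner may be randomized and improper.

Let $\xi_1,\dots,\xi_T$ be independent uniform signs. The sequential Rademacher complexity is
$$
\mathfrak R_T(\mathcal F)\doteq\sup_{\mathbf x}\ \mathbb E\sup_{f\in\mathcal F}\sum_{t=1}^T\xi_t f(\mathbf x_t(\xi_{<t})),
$$
where each $\mathbf x_t$ maps the earlier signs to an input. It is unchanged by taking convex hulls and is subadditive under sums of classes. A uniform perturbation of size $\gamma$ changes it by at most $\gamma T$.

The dimension $\mathrm{fat}_\gamma(\mathcal F)$ is the largest $n$ for which there are inputs $\mathbf x_t(\xi_{<t})$ and thresholds $\tau_t(\xi_{<t})$ such that every $\xi\in\{\pm1\}^n$ has some $f\in\mathcal F$ with $\xi_t(f(\mathbf x_t)-\tau_t)\ge\gamma$ for all $t\le n$. Since $\mathbb E\,\xi_t\tau_t=0$,
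$$
\mathrm{fat}_\gamma(\mathcal F)\ge T\implies\mathfrak R_T(\mathcal F)\ge\gamma T. \tag{2}
$$

We use three results of Rakhlin, Sridharan, and Tewari (2015) for classes of $[-1,1]$-valued functions.

**Fact 1.** $\mathfrak R_T(\mathcal F)\le V_T(\mathcal F)\le2\mathfrak R_T(\mathcal F)$.

**Fact 2.** A finite class satisfies $\mathfrak R_T(\mathcal F)\le\sqrt{2T\log|\mathcal F|}$.

**Fact 3.** Suppose that $\Phi:\mathbb R^n\to\mathbb R$ is $\lambda$-Lipschitz in the $\ell_\infty$ norm and that $\mathfrak R_T(\mathcal A_i)\ge1$ for each $i$. Then the class $\Phi(\mathcal A_1,\dots,\mathcal A_n)$ of functions $\Phi(f_1,\dots,f_n)$ with $f_i\in\mathcal A_i$ satisfies
$$
\mathfrak R_T(\Phi(\mathcal A_1,\dots,\mathcal A_n))\le C\lambda\log^{3/2}(eT)\sum_{i=1}^n\mathfrak R_T(\mathcal A_i).
$$

## Regret Lower Bounds in Shallow Networks

Both lower bounds store a bit string in the weights of a network. The adversary then reads the bits one at a time, with inputs that depend on the bits already read.

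**Definition 1.** A *readout scheme* of depth $L$, dimension $d$, length $n$ and gaps $\Delta_1,\dots,\Delta_n>0$ consists of networks $f_u\in\mathcal F_{L,d}$ indexed by $u\in\{0,1\}^n$, and queries $x(u_{<i},\omega)\in[0,1]^d$, such that
$$
f_u(x(u_{<i},\omega))=\Delta_i\cdot(u_i\oplus\omega)
\qquad\text{for all } u,\ i\le n,\ \omega\in\{0,1\}.
$$

For $\eta\in(0,1]$, the *elementary scheme* has depth $0$, dimension $2$ and the single gap $\eta$. It is given by $f_u(x_0,x_1)=\eta x_u$ and $x(\emptyset,\omega)=(\omega,1-\omega)$.

**Lemma 1.** *Suppose that a scheme of depth $L$, dimension $d$ and gaps $\Delta_1,\dots,\Delta_n$ exists.*

1. *If at least $T$ gaps are at least $\Delta$, then $\mathrm{fat}_{\Delta/2}(\mathcal F_{L,d})\ge T$ and $V_T(\mathcal F_{L,d})\ge\Delta T/2$.*
2. *If $T\ge2n$, then $V_T(\mathcal F_{L,d})\ge\frac14\sqrt{T\sum_i\Delta_i^2}$.*

All proofs are deferred to the appendix. The next lemma shows that one layer can multiply $\sum_i\Delta_i^2$ by an arbitrarily large factor. An absolute value reveals whether two blocks of weights have the same sign, without revealing either sign. The two blocks can then be merged into a larger block whose sign is still unknown. The same weights therefore contribute once at every scale.

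**Lemma 2.** *Let $r\ge1$ be an integer. A scheme of depth $L$, dimension $d$ and length $n$ yields a scheme of depth $L+1$, dimension at most $2^{2r+8}d$ and length at most $2^rn$, in which the sum of squared gaps is multiplied by $r/6400$.*

**Theorem 1 (Logarithmic Loss per Layer).** *If $1\le L\le(\log_2T)/11$ and $d\ge T$, then*
$$
V_T(\mathcal F_{L,d})\ge\frac{\sqrt T}{4}\left(\frac{c\log T}{L}\right)^{L/2}.
$$

Together with (1), this gives minimax regret $\sqrt T(\log T)^{\Theta(L)}$ for fixed $L$ and $d=T\to\infty$.

## Regret Lower Bounds in Deep Networks

Lemma 2 shrinks every gap by at least a constant factor. To benefit from greater depth, we need a layer that keeps the existing gaps almost intact while creating new ones.

**Lemma 3.** *A scheme of depth $L$ and dimension $d$ with all gaps at most $\eta$ yields a scheme of depth $L+1$ and dimension $4d+1$, in which each gap $\Delta$ is replaced by the two gaps*
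$$
\frac{\Delta}{4(1+\eta)}\quad\text{and}\quad\frac{\Delta}{1+\eta}.
$$

The new network averages networks that store two strings $u$ and $v$. It first reveals $u_i\oplus v_i$, at a quarter of the gap. Once this parity is known, the query can make both networks report $u_i$, so averaging loses nothing. After $D$ layers, $\binom Dj$ bits have paid the factor four exactly $j$ times.

**Theorem 2 (Nearly Linear Regret).** *Let $K,T\ge2$ be integers and let $D\doteq K\lceil\log T/\log K\rceil$. If $L\ge D$ and $d\ge4^{D+1}$, then*
$$
V_T(\mathcal F_{L,d})\ge\frac{T^{\,1-2/\log_2K}}{22D}.
$$

For constant $K$, the required depth is $O(\log T)$ and the required dimension is polynomial in $T$. The exponent is $3/5$ at $K=32$ and tends to one as $K$ grows. The proof shows that the bound also holds when a network in the class fits all labels exactly.

## Regret Upper Bounds in Deep Networks

We now approximate a deep network by a computation with few nested averages. Fact 3 is then applied to this computation.

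A *stopping tree* is a finite rooted tree. Each leaf $v$ carries a function $y_v\in\mathcal F_{0,d}$. Each internal node $v$ carries a type $\theta_v\in\{\pm1\}$ and a probability distribution on its children. For any quantity $u$ indexed by nodes, $\bar u_v$ denotes its mean over the children of $v$. The value of an internal node is
$$
y_v\doteq\phi_v(\bar y_v),\qquad \phi_v(z)\doteq\theta_v\,\sigma(\theta_vz).
$$
Thus $\phi_v(z)$ is $\max\{z,0\}$ for type $+1$ and $\min\{z,0\}$ for type $-1$. The *height* is the largest number of internal nodes on a path from the root to a leaf.

Let $\mathcal G_H$ be the class of root values of trees of height at most $H$. It contains zero. It is also symmetric, because negating all types and leaves negates all values. Induction on $L$ therefore gives
$$
\mathcal F_{L,d}\subseteq\mathrm{conv}\,\mathcal G_L. \tag{3}
$$

We first make the height depend only on the accuracy.

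**Lemma 4.** *Let $\gamma\in(0,1]$ and $H=\lceil2/\gamma^2\rceil$. The root value of every stopping tree is uniformly within $2\gamma$ of a member of $\mathrm{conv}\,\mathcal G_H$.*

Next we reduce the nesting to $O(\log(1/\gamma))$. Fix an input, so that all node values are numbers. Given numbers $m_v$ and a scale $\rho>0$, define the *slack* and the *push* at an internal node by
$$
s_v\doteq\theta_vm_v+48\rho,\qquad p_v\doteq\theta_v(m_v-\bar m_v). \tag{4}
$$
We call $m$ *$\rho$-balanced* if $m=y$ at the leaves and, at every internal node,
$$
s_v\ge0,\qquad p_v\ge0,\qquad p_v>0\implies s_v\le4\rho. \tag{5}
$$
These conditions relax each threshold by $48\rho$. They let a node deviate from the mean of its children only when it is close to the relaxed threshold.

Algorithm 1 tightens the relaxation. We write $\mathrm{clip}(z)\doteq\min\{1,\max\{0,z\}\}$.

> **Algorithm 1: One refinement step**
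>
> **Input:** a stopping tree and a $\rho$-balanced $m$, with slack $s$ and push $p$.
>
> 1. Set $a_v=\mathrm{clip}(3-s_v/\rho)$ and $k_v=\mathrm{clip}(p_v/\rho)$.
> 2. With $g=0$ at the leaves, set $g_v=a_v\theta_v+(1-a_v)(1-k_v)\bar g_v$.
> 3. Set $b_v=\mathrm{clip}\big(12(1-k_v)\theta_v\bar g_v-9\big)$.
> 4. With $h=0$ at the leaves, set $h_v=a_v\theta_v+(1-a_v)\big[(1-k_v+b_vk_v)\bar h_v-b_vk_v\theta_v\big]$.
>
> **Return:** $m'=m+\rho h$ and $\rho'=\frac{47}{48}\rho$.

The trial direction $g$ moves the nodes of small slack together with their thresholds. The weight $b$ identifies nodes whose slack would not decrease enough along $g$. The corrected direction $h$ removes the push at those nodes.

**Lemma 5.** *If $m$ is $\rho$-balanced, then $|m_v-y_v|\le48\rho$ at every node, and $m'$ is $\rho'$-balanced.*

We start with $\rho_0=1/48$, with $m^{(0)}=y$ at the leaves, and with $m^{(0)}_v=\bar m^{(0)}_v$ elsewhere. This choice is $\rho_0$-balanced because $|m^{(0)}|\le1$ and all pushes vanish. Let $m^{(j)}$ be the result of $j$ steps. Let $\mathcal M_j$ be the class of functions $x\mapsto m^{(j)}_v(x)$, over all nodes of all trees of height at most $H$.

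Steps 2 and 4 are linear recursions, so each is a single expectation over a random path. The cost of a refinement step is therefore polynomial in $H$.

**Lemma 6.** *For $H\ge1$ and $j\ge0$,*
$$
\mathfrak R_T(\mathcal M_{j+1})+\sqrt T\le C\big(H\log(eT)\big)^6\big(\mathfrak R_T(\mathcal M_j)+\sqrt T\big).
$$

**Theorem 3 (Regret at Every Depth).** *Let $1\le L\le\infty$, $T\ge3$, $\gamma\in(0,1/2]$ and $H\doteq\min\{L,\lceil2/\gamma^2\rceil\}$. Then*
$$
\tfrac12V_T(\mathcal F_{L,d})\le\mathfrak R_T(\mathcal F_{L,d})\le3\gamma T+(2H\log T)^{C\log(1/\gamma)}\sqrt{T\log(2d)}.
$$

The upper and lower bounds combine as follows.

**Theorem 4 (Minimax Regret).** *Let $T$ exceed a universal constant, let $\log^2T\le L\le\infty$, and let $M\doteq\min\{L,e^{\sqrt{\log T}}\}$. If $M\le\log d\le\sqrt T$, then*
$$
T^{\,1-C/\log M}\le V_T(\mathcal F_{L,d})\le T^{\,1-c/\log M}.
$$
*The upper bound does not need the condition $\log d\ge M$.*

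For $L$ and $\log d$ of order $\log^2T$, the regret is $T^{1-\Theta(1/\log\log T)}$. For $L=\infty$ and $d$ in the stated range, it is $T\exp(-\Theta(\sqrt{\log T}))$.

**Theorem 5 (Sequential Fat-Shattering Dimension).** *Let $\gamma$ be below a universal constant. If $L\ge\gamma^{-1/2}$ and $\log d\ge\gamma^{-1/2}$, then*
$$
e^{c\log^2(1/\gamma)}\le\mathrm{fat}_\gamma(\mathcal F_{L,d})\le e^{C\log^2(1/\gamma)}\log^2(2d).
$$
*The upper bound holds for all $1\le L\le\infty$ and all $d$.*

## Conclusion

Depth separates online learning from learning with independent data for $\ell_1$-bounded ReLU networks. At fixed depth, each layer costs a power of $\log T$. At large depth, the class remains online learnable, but in high dimension it admits no polynomial rate.

Our bounds match up to constants in the exponent in the regime of Theorem 4, and several gaps remain outside it. We do not determine the regret at unrestricted depth when $d$ is a fixed polynomial in $T$, or at growing depths below $\log^2T$. At fixed depth, the power of $\log T$ lost per layer lies between $1/2$ and $3/2$. The upper bound is information-theoretic and does not provide an efficient learner.

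## Appendix: Proofs

### Proof of Lemma 1

For part 1, choose positions $i_1<\dots<i_T$ whose gaps are at least $\Delta$, and set all other bits to zero. Given $\xi$, set $u_{i_t}=(1+\xi_t)/2$. The query $\mathbf x_t=x(u_{<i_t},0)$ depends only on $\xi_{<t}$, and
$$
\xi_t\big(f_u(\mathbf x_t)-\Delta_{i_t}/2\big)=\Delta_{i_t}/2\ge\Delta/2.
$$
This proves the shattering claim. The regret bound follows from (2) and Fact 1.

For part 2, let $Q=\sum_i\Delta_i^2$ and $T_i=\lceil T\Delta_i^2/(2Q)\rceil$. Then $\sum_iT_i\le T/2+n\le T$. In phase $i$, present $x(u_{<i},0)$ for $T_i$ rounds. Let $S_i$ be the sum of the signs in this phase, and set $u_i=\mathbf 1\{S_i>0\}$. Present the origin in any remaining rounds.

Khintchine's inequality gives $\mathbb E\,\sigma(S_i)=\frac12\mathbb E|S_i|\ge\sqrt{T_i/8}$. Using the comparator $f_u$, we obtain
$$
\mathfrak R_T(\mathcal F_{L,d})\ge\sum_i\Delta_i\,\mathbb E\,\sigma(S_i)\ge\sum_i\Delta_i^2\sqrt{\frac{T}{16Q}}=\frac14\sqrt{TQ}.
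$$
Fact 1 completes the proof. ∎

### Proof of Lemma 2

**Step 1: A family of unit vectors.** Let $q=2^r$, and consider the complete binary tree with $q$ leaves. A *labeling* $e$ assigns a bit $e_\nu$ to each of its $q-1$ internal nodes. Define a unit vector $w(e)\in\mathbb R^q$ as follows. Its entry at a leaf is $q^{-1/2}$ times the product of $(-1)^{e_\nu}$ over the nodes $\nu$ at which the path to that leaf turns right.

Let $\nu$ be a node with $2^k$ leaves below it, and let $\omega\in\{0,1\}$.- Define $z(e,\nu,\omega)$ to be zero outside those leaves.
- At a leaf below $\nu$, take $2^{-k/2}$ times the same product of signs, restricted to nodes strictly below $\nu$.
- Multiply the entries in the right half by $(-1)^{\omega+1}$.

This is a unit vector that depends on $e$ only through the bits strictly below $\nu$.

Each half of the subtree contributes $2^{k-1}/\sqrt{q2^k}$ in absolute value to the inner product with $w(e)$. The two contributions differ by the sign $(-1)^{e_\nu+\omega+1}$. Hence
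$$
|\langle w(e),z(e,\nu,\omega)\rangle|=\alpha_\nu\,(e_\nu\oplus\omega),\qquad\alpha_\nu\doteq2^{(k-r)/2}. \tag{6}
$$
There are $2^{r-k}$ nodes with $2^k$ leaves for each $k=1,\dots,r$, so $\sum_\nu\alpha_\nu^2=r$.

**Step 2: Replacing vectors by bits.** We use random hyperplane hashing (Charikar 2002). Let $G_1,\dots,G_N$ be independent standard Gaussian vectors, with $N=200q^2$. Define
$$
\beta_j(w)=\mathbf 1\{\langle G_j,w\rangle>0\},\qquad
\kappa(w,z)=\frac1N\sum_{j=1}^N\beta_j(w)\oplus\beta_j(z).
$$
For unit vectors, $\mathbb E\,\kappa(w,z)=\frac12-\frac1\pi\arcsin\langle w,z\rangle$.

By Hoeffding's inequality, a deviation above $1/(10\sqrt q)$ has probability at most $2e^{-4q}$. There are at most $q2^q$ triples $(e,\nu,\omega)$, and $2q2^qe^{-4q}<1$. We can therefore fix $G_1,\dots,G_N$ so that no pair in (6) has such a deviation.

Since $\alpha_\nu\ge q^{-1/2}$, $\arcsin\alpha_\nu\ge\alpha_\nu$ and $1/\pi-1/10>1/5$, every such pair satisfies
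$$
|\kappa-\tfrac12|\le\frac{\alpha_\nu}{10}\ \text{ if }e_\nu\oplus\omega=0,\qquad
|\kappa-\tfrac12|\ge\frac{\alpha_\nu}{5}\ \text{ if }e_\nu\oplus\omega=1. \tag{7}
$$

**Step 3: The new scheme.** The new bit string consists of $n$ labelings $e^1,\dots,e^n$, in this order. Within each labeling, nodes are ordered from the bottom of the tree to the top. Define $u^j\in\{0,1\}^n$ by $u^j_i=\beta_j(w(e^i))$.

The new input is $(x^1,\dots,x^N,s_1,s_2,s_3,s_4)\in[0,1]^{Nd+4}$. With $A=\frac1N\sum_jf_{u^j}(x^j)$, the new network is
$$
F=\frac14\left[\sigma\Big(\frac{A-s_1}2\Big)-\sigma\Big(\frac{A-s_2}2\Big)+\sigma\Big(\frac{s_3-A}2\Big)-\sigma\Big(\frac{s_4-A}2\Big)\right].
$$
On nonnegative inputs, each argument of $\sigma$ agrees with a network of depth $L$. Thus $F$ agrees with a network of depth $L+1$. Its dimension is $Nd+4\le2^{2r+8}d$.

To query $e^i_\nu\oplus\omega$, let $z=z(e^i,\nu,\omega)$ and set
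$$
x^j=x(u^j_{<i},\beta_j(z)),\qquad
(s_1,s_2,s_3,s_4)=\Delta_i\Big(\frac12+\frac{\alpha_\nu}{10},\ \frac12+\frac{\alpha_\nu}5,\ \frac12-\frac{\alpha_\nu}{10},\ \frac12-\frac{\alpha_\nu}5\Big).
$$
The offsets lie in $[0,1]$ because $\Delta_i,\alpha_\nu\le1$. The query depends only on earlier bits, since $u^j_{<i}$ is determined by $e^1,\dots,e^{i-1}$ and $z$ is determined by the bits of $e^i$ below $\nu$.

By Definition 1, $A=\Delta_i\,\kappa(w(e^i),z)$. By (7),
$$
F=\frac{\Delta_i\alpha_\nu}{80}\,(e^i_\nu\oplus\omega).
$$
The new squared gaps sum to $\sum_{i,\nu}\Delta_i^2\alpha_\nu^2/6400=(r/6400)\sum_i\Delta_i^2$. ∎

### Proof of Theorem 1

Let $r=\lfloor(\log_2T)/(11L)\rfloor\ge1$. Apply Lemma 2 $L$ times to the elementary scheme with gap one.

The resulting dimension is at most $2^{1+(2r+8)L}\le2^{11rL}\le T\le d$, and additional coordinates can be ignored. The length is at most $2^{rL}\le T/2$. The squared gaps sum to $(r/6400)^L$. Since $r\ge(\log_2T)/(22L)$, part 2 of Lemma 1 gives the result. ∎

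### Proof of Lemma 3

Let the given scheme have length $n$. Identify a pair $u,v\in\{0,1\}^n$ with the string
$$
(u_1\oplus v_1,\ u_1,\ u_2\oplus v_2,\ u_2,\ \dots,\ u_n\oplus v_n,\ u_n).
$$
This is a bijection onto $\{0,1\}^{2n}$, and the first $2i-2$ bits determine $u_{<i}$ and $v_{<i}$.

For $(x^1,x^2,x^3,x^4,s)\in[0,1]^{4d+1}$, define
$$
F_{u,v}=\frac12\sigma\!\left(\frac{\frac12f_u(x^1)+\frac12f_v(x^2)-\eta s}{1+\eta}\right)
+\frac12\sigma\!\left(\frac{\frac12f_u(x^3)+\frac12f_v(x^4)-\eta s}{1+\eta}\right).
$$
The coefficients inside each $\sigma$ have $\ell_1$ norm one. Hence $F_{u,v}$ agrees on nonnegative inputs with a network of depth $L+1$.

**Reading $u_i\oplus v_i\oplus\omega$.** Set $s=\Delta_i/(2\eta)\in[0,1]$ and
$$
x^1=x(u_{<i},0),\quad x^2=x(v_{<i},\omega\oplus1),\quad x^3=x(u_{<i},1),\quad x^4=x(v_{<i},\omega).
$$
Write $A=u_i$ and $B=v_i\oplus\omega$. The four subnetworks output $\Delta_i$ times $A$, $1-B$, $1-A$ and $B$, respectively. Therefore
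$$
F_{u,v}=\frac{\Delta_i}{4(1+\eta)}\big[\sigma(A-B)+\sigma(B-A)\big]=\frac{\Delta_i}{4(1+\eta)}(u_i\oplus v_i\oplus\omega).
$$

**Reading $u_i\oplus\omega$.** The parity $e=u_i\oplus v_i$ is now part of the prefix. Set $s=0$ and
$$
x^1=x^3=x(u_{<i},\omega),\qquad x^2=x^4=x(v_{<i},\omega\oplus e).
$$
All four subnetworks output $\Delta_i(u_i\oplus\omega)$, so $F_{u,v}=\frac{\Delta_i}{1+\eta}(u_i\oplus\omega)$. ∎

### Proof of Theorem 2

Start from the elementary scheme with gap $\eta=1/D$. Gaps never increase, so we may apply Lemma 3 $D$ times with this $\eta$. The resulting scheme has depth $D$ and dimension $(7\cdot4^D-1)/3\le4^{D+1}$. For each $0\le j\le D$, it has
$$
\binom Dj\ \text{ gaps equal to }\ \frac{4^{-j}}{D(1+1/D)^D}\ge\frac{4^{-j}}{eD}. \tag{8}
$$

Take $j=\lceil\log T/\log K\rceil$, so that $D=Kj$. Then $\binom Dj\ge K^j\ge T$ and $4^{-j}\ge\frac14T^{-2/\log_2K}$. Part 1 of Lemma 1 and $8e<22$ give the stated bound.

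For exactly fitted labels, let $\Delta$ be the gap in (8). Use the queries from part 1 of Lemma 1 at $T$ positions with this gap, draw those bits uniformly, and set $y_t=f_u(x_t)$. Given the past and $x_t$, each label is uniform on $\{0,\Delta\}$. Every learner then has expected loss at least $\Delta/2$ per round, while $f_u$ has zero loss. ∎

### Proof of Lemma 4

A *random path* from a node repeatedly samples a child until it reaches a leaf. Its law does not depend on the input.

**Step 1: The total nonlinearity on a path is bounded.** Let $\ell_v=\min_xy_v(x)$ and $r_v=\max_xy_v(x)$. Since $y_v(0)=0$, we have $-1\le\ell_v\le0\le r_v\le1$.

Set $\delta_v=-\bar\ell_v$ for type $+1$ and $\delta_v=\bar r_v$ for type $-1$. Then $\delta_v\ge0$, and $\theta_v\bar y_v\ge-\delta_v$ at every input.

For type $+1$, we have $\ell_v=0$ and $r_v\le\bar r_v$. Type $-1$ is symmetric. In both cases,
$$
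\delta_v+(r_v-\ell_v)\le\bar r_v-\bar\ell_v.
$$
By telescoping, the expected sum of $\delta_v$ along a random path is at most $2$.

**Step 2: Weakening the nonlinearities.** Define
$$
\pi_v=\frac{\delta_v}{\delta_v+\gamma},\qquad\psi_v(z)=(1-\pi_v)z+\pi_v\phi_v(z).
$$
Let $u$ be the node values obtained by using $\psi_v$ in place of $\phi_v$. We show that $|u_v-y_v|\le\gamma$ by induction from the leaves. By symmetry, assume that $\theta_v=+1$.

Since $\psi_v\le\sigma$, we have $u_v\le\sigma(\bar y_v+\gamma)\le y_v+\gamma$. For the lower bound, there are two cases.

- If $\bar y_v\ge0$, then $u_v\ge\bar u_v\ge y_v-\gamma$.
- If $\bar y_v<0$, then $y_v=0$ and $\bar u_v\ge-\delta_v-\gamma$. Since $\psi_v$ is nondecreasing, $u_v\ge-(1-\pi_v)(\delta_v+\gamma)=-\gamma$.

**Step 3: Truncation.** Put $u^{-1}\equiv0$. For $k\ge0$, let $u^k=y$ at the leaves, and at internal nodes let
$$
u^k_v=(1-\pi_v)\,\bar u^k_v+\pi_v\,\phi_v(\bar u^{k-1}_v).
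$$
Induction from the leaves shows that $u^k_v\in\mathrm{conv}\,\mathcal G_k$ for all $k\ge0$.

Mark each internal node $w$ independently with probability $\pi_w$. Let $P^k_v$ be the probability that a random path from $v$ has more than $k$ marks. Then $P_v^{-1}=1$, and at internal nodes
$$
P^k_v=(1-\pi_v)\bar P^k_v+\pi_v\bar P^{k-1}_v\qquad(k\ge0).
$$
Since $|u_v|\le1$ and $\phi_v$ is $1$-Lipschitz, induction gives $|u^k_v-u_v|\le P^k_v$.

By Step 1, the expected number of marks on the path is at most $2/\gamma$. Markov's inequality gives $P^H_v\le2/(\gamma H)\le\gamma$. Hence $|u^H_v-y_v|\le2\gamma$. ∎

### Proof of Lemma 5

**Accuracy.** We use induction from the leaves and assume by symmetry that $\theta_v=+1$. By (5) and the induction hypothesis,
$$
m_v\ge\max\{\bar m_v,-48\rho\}\ge y_v-48\rho.
$$
If $p_v=0$, then $m_v=\bar m_v\le y_v+48\rho$. If $p_v>0$, then $m_v\le-44\rho\le y_v$. Thus $|m_v-y_v|\le48\rho$.

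**The corrected direction is close to the trial direction.** Step 2 of Algorithm 1 gives $|g_v|\le1$. We prove by induction from the leaves that
$$
|h_v-g_v|\le\tfrac13\min\{1-|g_v|,\ \tfrac14\}. \tag{9}
$$

Fix an internal node and drop its subscript. Define
$$
\tilde g=(1-k)\bar g,\qquad \tilde h=(1-k+bk)\bar h-bk\theta,
$$
$$
Q=1-|\bar g|,\qquad \tilde Q=1-|\tilde g|=k+(1-k)Q\ge Q.
$$
The right side of (9) is concave in $g_v$. The induction hypothesis and Jensen's inequality therefore give $|\bar h-\bar g|\le\frac13\min\{Q,\frac14\}$. Also,
$$
\tilde h-\tilde g=(1-k+bk)(\bar h-\bar g)+bk(\bar g-\theta).
$$

*Case 1: $b=0$.* Then $|\tilde h-\tilde g|\le\frac13\min\{Q,\frac14\}\le\frac13\min\{\tilde Q,\frac14\}$.

*Case 2: $b>0$.* Then $\theta\tilde g>3/4$. Hence $\tilde Q<1/4$ and $|\bar g-\theta|=Q<1/4$. It follows that
$$
|\tilde h-\tilde g|\le\frac Q3+kQ=\frac{(1-k)Q+4kQ}{3}\le\frac{\tilde Q}3=\frac13\min\{\tilde Q,\tfrac14\}.
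$$

In both cases, $h-g=(1-a)(\tilde h-\tilde g)$ and $1-|g|\ge(1-a)\tilde Q$. This proves (9). In particular, at every node,
$$
|h_v|\le1,\qquad|h_v-g_v|\le\tfrac1{12}. \tag{10}
$$

**The new slack is nonnegative.** Let $s'$ and $p'$ be the slack and push of $m'$ at scale $\rho'$. Since $48\rho'=47\rho$,
$$
s'=s-\rho(1-\theta h)\in[s-2\rho,\ s].
$$
If $s\le2\rho$, then $a=1$ and $h=\theta$, so $s'=s\ge0$. Otherwise $s'\ge s-2\rho>0$.

**The new push is nonnegative.** Substituting the definition of $h$ gives
$$
p'=p+\rho a(1-\theta\bar h)-\rho(1-a)k\big[b+(1-b)\theta\bar h\big]. \tag{11}
$$
By (10), $p'\ge p-\rho k\ge0$.

**A positive push implies small slack.** Suppose that $p'>0$. If $a>0$, then $s'\le s<3\rho\le4\rho'$.

Now let $a=0$. We rule out two cases.

- If $p=0$, then $k=0$, and (11) gives $p'=0$.
- If $b=1$, then $(1-k)\theta\bar g\ge5/6$. So $k<1$ and $p=\rho k$, and (11) again gives $p'=0$.

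Hence $p>0$ and $b<1$. The first inequality gives $s\le4\rho$ by (5). The second gives $\theta g<5/6$, so $\theta h<11/12$ by (10). Therefore $s'<4\rho-\rho/12=4\rho'$.

Finally, $m'=m$ at the leaves. All conditions of $\rho'$-balance hold. ∎

### Proof of Lemma 6

Write $m=m^{(j)}$ and $\rho=\rho_0(47/48)^j$. The scale $\rho$ is the same for every tree and input. By Lemma 5, $|m_v|\le2$.

At a leaf, set $\theta_v=0$ and regard the leaf as its own only child. The formulas in (4) and Algorithm 1 then give $a_v=k_v=b_v=0$ at the leaves.

For a node quantity $u$, let $[u]$ be the class of all functions $x\mapsto u_v(x)$, over all nodes of all trees of height at most $H$. Define
$$
\mathfrak r(u)\doteq\mathfrak R_T([u])+\sqrt T.
$$
Since $[\bar u]\subseteq\mathrm{conv}[u]$, we have $\mathfrak r(\bar u)\le\mathfrak r(u)$. Since $[\theta]$ consists of the constants $0$ and $\pm1$, we have $\mathfrak r(\theta)\le2\sqrt T\le2\mathfrak r(m)$.

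Adjoining the constants $\pm1$ to a nonempty class of $[-1,1]$-valued functions makes its complexity at least one. It increases the complexity by at most $2\sqrt T$. Indeed, for any fixed member $f_0$, the supremum increases by at most $|\sum_t\xi_tf_0(\mathbf x_t)|+|\sum_t\xi_t|$.

Put $\Lambda=\log^{3/2}(eT)$. Fact 3 now gives the following rule. Suppose that $u^1,\dots,u^n$ are bounded by $2$ and that $\Phi$ is $\lambda$-Lipschitz, with $\lambda\ge1$, on a box containing their ranges. Then
$$
[u]\subseteq\mathrm{conv}\,\Phi([u^1],\dots,[u^n])\implies\mathfrak r(u)\le C\lambda\Lambda\sum_{i=1}^n\mathfrak r(u^i). \tag{12}
$$
Here we rescale the arguments by two and extend $\Phi$ outside the box by projection.

The quantities $a$ and $k$ are fixed $(C/\rho)$-Lipschitz functions of $(\theta,m,\bar m)$. By (12),
$$
\mathfrak r(a)+\mathfrak r(k)\le C\Lambda\rho^{-1}\mathfrak r(m).
$$

Both $g$ and $h$ solve a recursion $u_v=\alpha_v+\beta_v\bar u_v$, with $u=\alpha=0$ at the leaves. Their coefficients are
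$$
\begin{aligned}
g:&\quad\alpha=a\theta,&&\beta=(1-a)(1-k),\\
h:&\quad\alpha=\theta\big(a-(1-a)bk\big),&&\beta=(1-a)(1-k+bk).
\end{aligned}
$$
For a random path $v=v_1,v_2,\dots$, the solution is
$$
u_v=\mathbb E\sum_{t=1}^H\alpha_{v_t}\prod_{i<t}\beta_{v_i}. \tag{13}
$$

On the box $\theta\in[-1,1]$, $a,k,b\in[0,1]$, the coefficients are bounded by one in absolute value and are $C$-Lipschitz. The expression inside the expectation in (13) is therefore a fixed $CH^2$-Lipschitz function of at most $4H$ arguments. The law of the path does not depend on $x$, so the expectation is a convex combination, and (12) applies.

Applying it first to $g$ gives
$$
\mathfrak r(g)\le CH^3\Lambda^2\rho^{-1}\mathfrak r(m).
$$
Since $b$ is a fixed $C$-Lipschitz function of $(\theta,k,\bar g)$,
$$
\mathfrak r(b)\le CH^3\Lambda^3\rho^{-1}\mathfrak r(m).
$$
Applying (12) and (13) to $h$ gives
$$
\mathfrak r(h)\le CH^6\Lambda^4\rho^{-1}\mathfrak r(m).
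$$

The factor $\rho^{-1}$ appears only once and cancels in $m'=m+\rho h$. Thus
$$
\mathfrak r(m')\le\mathfrak r(m)+\rho\,\mathfrak r(h)\le CH^6\log^6(eT)\,\mathfrak r(m).
$$
∎

### Proof of Theorem 3

By (3) and Lemma 4, every member of $\mathcal F_{L,d}$ is uniformly within $2\gamma$ of a member of $\mathrm{conv}\,\mathcal G_H$. Hence
$$
\mathfrak R_T(\mathcal F_{L,d})\le2\gamma T+\mathfrak R_T(\mathcal G_H).
$$

Let $J=\lceil48\log(1/\gamma)\rceil\le50\log(1/\gamma)$. By Lemma 5, $|m^{(J)}_v-y_v|\le(47/48)^J\le\gamma$ at every node and input. Hence
$$
\mathfrak R_T(\mathcal G_H)\le\gamma T+\mathfrak R_T(\mathcal M_J).
$$

The class $\mathcal M_0$ lies in the convex hull of the $2d$ signed coordinates. Fact 2 gives $\mathfrak R_T(\mathcal M_0)+\sqrt T\le3\sqrt{T\log(2d)}$. Applying Lemma 6 $J$ times yields
$$
\mathfrak R_T(\mathcal M_J)\le3\big(CH^6\log^6(eT)\big)^J\sqrt{T\log(2d)}\le(2H\log T)^{C\log(1/\gamma)}\sqrt{T\log(2d)}.
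$$
Fact 1 gives the regret bound. ∎

### Proof of Theorem 4

For large $T$, we have
$$
M\ge\log^2T,\qquad\log M\le\sqrt{\log T}\le\frac{\log T}{\log M}. \tag{14}
$$

For the lower bound, apply Theorem 2 with $K=\lfloor M^{1/3}\rfloor$. For large $T$,
$$
D\le K\log T\le M^{5/6}.
$$
Thus $D\le L$ and $4^{D+1}\le e^M\le d$. We also have $\log K\ge\frac14\log M$, and (14) gives $22D\le M\le T^{1/\log M}$. Therefore $V_T\ge T^{1-C/\log M}$.

For the upper bound, let $C_0\ge1$ be the constant in Theorem 3. Set $c_0=1/(16C_0)$ and $\gamma=T^{-c_0/\log M}$. By (14), $\gamma\le1/2$ for large $T$.

If $M=L$, then $H\le M$. Otherwise $\gamma=M^{-c_0}$, so $H\le3M^{2c_0}\le M$. In both cases $2H\log T\le M^2$, and
$$
(2H\log T)^{C_0\log(1/\gamma)}\le T^{2C_0c_0}=T^{1/8}.
$$
Since $\log d\le\sqrt T$, Theorem 3 gives
$$
V_T\le6T^{1-c_0/\log M}+CT^{7/8}.
$$
Both $\log M$ and $\log T/\log M$ tend to infinity with $T$, by (14). The right side is therefore at most $T^{1-c_0/(2\log M)}$ for large $T$. ∎

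### Proof of Theorem 5

For the lower bound, use (8) with $D=\lfloor\gamma^{-1/2}/6\rfloor$ and $j=\lfloor\log_4\gamma^{-1/2}\rfloor$. For small $\gamma$, we have $1\le j\le D\le L$ and $4^{D+1}\le d$. The gaps in (8) are at least $6\gamma/e\ge2\gamma$. Part 1 of Lemma 1 gives
$$
\mathrm{fat}_\gamma(\mathcal F_{L,d})\ge\binom Dj\ge(D/j)^j\ge e^{c\log^2(1/\gamma)}.
$$

For the upper bound, suppose that $\mathrm{fat}_\gamma(\mathcal F_{L,d})\ge n\ge3$. Apply (2), and apply Theorem 3 at accuracy $\gamma/6$. With $\ell=C\log(6/\gamma)$, we obtain
$$
\frac{\gamma n}{2}\le\big(C\gamma^{-2}\log n\big)^{\ell}\sqrt{n\log(2d)}.
$$
Since $\log n\le4\ell\,n^{1/(4\ell)}$, we have $(\log n)^\ell\le(4\ell)^\ell n^{1/4}$. Hence
$$
n^{1/4}\le\frac2\gamma\big(4C\ell\gamma^{-2}\big)^\ell\sqrt{\log(2d)},
$$
which gives $n\le e^{C\log^2(1/\gamma)}\log^2(2d)$. ∎
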